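# On approximating sparse packing and covering programs of split rank 1 in the 0,1 hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polytope has split rank at most 1 if one round of split cuts yields its integer hull. Lee showed that recognizing this property is NP-hard in the unit hypercube, and asked whether an efficient algorithm can nevertheless exploit it. We give a deterministic polynomial-time approximation scheme, which returns integer solutions, for sparse 0,1 packing and covering programs of split rank at most 1. Here sparse means that each variable occurs in a bounded number of constraints, and that either each constraint has a bounded number of variables or the program is a set packing or set covering problem. The result also holds for sparse programs of any fixed Chvátal rank. Without a rank assumption, these problems are APX-hard. The algorithm is a second-order local search and never separates over the split closure or the Chvátal closure.

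**Keywords:** Integer linear programming; Split rank; Chvátal rank; Packing and covering; Approximation scheme

## 1 Introduction

Let $P\subseteq[0,1]^n$ be a rational polytope, and let $P_I:=\operatorname{conv}(P\cap\mathbb Z^n)$ be its integer hull. For $(\pi,\pi_0)\in\mathbb Z^n\times\mathbb Z$, the *split disjunction*
$$S(\pi,\pi_0):=\{x\in\mathbb R^n:\ \pi x\le\pi_0\ \text{ or }\ \pi x\ge\pi_0+1\}$$
contains $\mathbb Z^n$. Hence the *split closure* of Cook, Kannan, and Schrijver [9],
$$P':=\bigcap_{(\pi,\pi_0)\in\mathbb Z^n\times\mathbb Z}\operatorname{conv}\big(P\cap S(\pi,\pi_0)\big),$$
contains $P_I$. We say that $P$ has *split rank at most 1* if $P'=P_I$.

The *Chvátal closure* [8] is the weaker relaxation given by the inequalities $\pi x\le\lfloor\max_{u\in P}\pi u\rfloor$ for $\pi\in\mathbb Z^n$. We write $P^{(k)}$ for its $k$-th iterate, with $P^{(0)}=P$. We say that $P$ has *Chvátal rank at most $k$* if $P^{(k)}=P_I$.

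Integer programming over polytopes of split rank 1 is in NP $\cap$ co-NP, and Lee [18] asked whether it can be done in polynomial time. His motivating example is the matching problem [12]. He also showed that the obvious approaches fail: even in the unit hypercube, it is NP-hard to optimize over $P'$ and to decide whether $P'=P_I$. Recently, Del Pia [11] proved that 0,1 programming over polytopes of Chvátal rank 1 is as hard as lattice problems. So a positive answer can be expected only under additional structure.

The matching relaxation has two such features: its constraints are monotone, and each variable occurs in few of them. For nonnegative rational $A$ and $b$, we call
$$\{x\in[0,1]^n: Ax\le b\}\qquad\text{and}\qquad\{x\in[0,1]^n: Ax\ge b\}$$
a *packing polytope* and a *covering polytope*, and we assume the latter to be nonempty. Given $c\in\mathbb Q^n_+$, we maximize $cx$ over the integer points in the first case and minimize it in the second. The optimal value is denoted by OPT.

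Such a polytope is *$\Delta$-sparse* if every column of $A$ has at most $\Delta$ nonzero entries and one of the following holds:

(a) every row of $A$ has at most $\Delta$ nonzero entries;

(b) $A$ is a 0,1 matrix and $b=\mathbf 1$.

Type (a) allows arbitrary coefficients. Type (b) is set packing and set covering with sets of size at most $\Delta$ and no bound on the degrees. For $\Delta=2$, it contains matching and edge cover in all graphs. Our main result is the following.

**Theorem 1.1.** *Fix integers $\Delta\ge2$ and $k\ge1$, and fix $\varepsilon>0$. There is a deterministic polynomial-time algorithm whose input is a vector $c\in\mathbb Q^n_+$ and a $\Delta$-sparse polytope $P$ of split rank at most 1 or of Chvátal rank at most $k$. It returns $z\in P\cap\mathbb Z^n$ with $cz\ge(1-\varepsilon)\mathrm{OPT}$ in the packing case and $cz\le(1+\varepsilon)\mathrm{OPT}$ in the covering case.*

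The rank assumption cannot be dropped unless P $=$ NP, since bounded 3-dimensional matching [17] and bounded-degree vertex cover [21] are APX-hard. For split rank 1, the condition on the columns alone gives an additive guarantee.

**Theorem 1.2.** *Fix $\Delta\geq 2$ and $\varepsilon>0$. Let $P$ be a packing or covering polytope of split rank at most 1 whose matrix has at most $\Delta$ nonzero entries per column, and let $c\in\mathbb Q^n_+$. In polynomial time, one can find $z\in P\cap\mathbb Z^n$ with $|cz-\mathrm{OPT}|\le\varepsilon\|c\|_1$.*

These theorems answer the approximate form of Lee's question for the stated classes. They do not give an exact algorithm. Section 3 proves Theorem 1.2 and type (a) of Theorem 1.1. Section 4 reduces type (b) to type (a). In Section 5, we show that the rank assumption never has to be verified.

## 2 Related work

Cornuéjols, Lee, and Li [10] studied the corresponding question for Chvátal rank 1. The closest positive results concern relaxations that are, up to a factor $1+\varepsilon$, as strong as a fixed number of Chvátal rounds. Bienstock and Zuckerberg [5] obtained such relaxations for set covering; see also Fiorini, Huynh, and Weltge [14]. For packing, Mastrolilli [20] gave semidefinite relaxations, and Eisenbrand, Fiorini, Rohwedder, and Wei [13] gave linear ones. For split cuts, Bodur, Del Pia, Dey, and Molinaro [6] showed that one round changes the bound of a well-behaved packing or covering relaxation by a factor of at most 2.

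These results need no sparsity. Under a rank assumption they estimate OPT, but they do not produce a solution. Fixing the variables one at a time does not repair this, because the error of the estimate may be paid at each of the $n$ steps. Nor can the error be removed by a better linear relaxation of polynomial size, as Rothvoss [23] showed for matching.

Our approach is to move a fractional point towards integrality while keeping a little slack in every constraint. At such a point, splits with large support are harmless, and splits with small support can be enumerated. The rank assumption then places the point *exactly* in $P_I$. It is therefore the mean of a random integer solution, and the covariance of that solution proves that an improving direction exists. An entropy term in the potential function maintains the slack at small total cost.

Several ingredients have known sources.

- The distinction between small and large Chvátal cuts, used in Lemma 3.1(b), underlies [5, 13, 20].
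- Bansal [3] used the mere existence of an integer solution to guarantee the next step of a fractional walk. Pesenti and Vladu [22] guided such walks by the Hessian of a regularized potential.
- The reweighting in Claim 2 is the one behind the operator of Lovász and Schrijver [19].
- Section 4 uses Beck–Fiala rounding [4] and local conditions in the spirit of Kahn and Kayll [16].

## 3 Rounding by local search

We say that $P$ has *low rank* if $P'=P_I$ or $P^{(k)}=P_I$. Each of these equalities is preserved by the substitution $x\mapsto\mathbf 1-x$, which turns a covering polytope into a packing polytope. Each is also preserved by fixing variables to 0 or 1. Indeed, the closures are monotone under inclusion, and $P_I\cap F=(P\cap F)_I$ for every face $F$ of the hypercube.

For $T\subseteq[n]$, let $x(T):=\sum_{i\in T}x_i$, and let $x_T$ be obtained from $x$ by setting the coordinates outside $T$ to zero. Write $[0,x]:=\{u:0\le u\le x\}$. A set is *down-closed* if it contains $[0,x]$ whenever it contains $x$. Define
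$$P[T]:=\operatorname{conv}\{x\in P:\ x_i\in\{0,1\}\text{ for all }i\in T\}.$$
If $P$ is a packing polytope, then $P_I$ and $P[T]$ are down-closed, because they are convex and closed under setting a coordinate to zero. Moreover, $x\in P[T]$ then implies $x_T\in P_I$.

The first lemma gives sufficient conditions for membership in a closure.

**Lemma 3.1.** *Let $P$ be a packing polytope and let $x,r\in\mathbb R^n_+$. Call a set $T\subseteq\operatorname{supp}(x)$ light if $r(T)<1$.*

*(a) If $r\le x$, $x+r\in P$, and $x\in P[T]$ for every light $T$, then $x\in P'$.*

*(b) If $[0,x+r]\subseteq P^{(\ell-1)}$ and $x_T\in P_I$ for every light $T$, then $[0,x]\subseteq P^{(\ell)}$.*

*Proof.* (a) Fix $(\pi,\pi_0)$ and let $T:=\{i\in\operatorname{supp}(x):\pi_i\ne0\}$. If $T$ is light, then $x$ is a convex combination of points $u\in P$ that are integral on $T$. These points vanish outside $\operatorname{supp}(x)$, so $\pi u\in\mathbb Z$ and $u\in S(\pi,\pi_0)$.

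If $T$ is not light, let $d_i:=r_i\operatorname{sign}(\pi_i)$. Then $x$ and $x\pm d$ lie in $[0,x+r]\subseteq P$, and $\pi d\ge r(T)\ge1$. Hence $S(\pi,\pi_0)$ contains either $x$ or both of $x\pm d$.

(b) Fix $\pi\in\mathbb Z^n$ and $u\in[0,x]$. Let $\beta$ be the maximum of $\pi$ over $P^{(\ell-1)}$, and let $T:=\{i\in\operatorname{supp}(x):\pi_i>0\}$. If $T$ is light, then $\pi u\le\pi x_T\le\lfloor\beta\rfloor$, since $x_T\in P_I$. Otherwise $u+r_T\in P^{(\ell-1)}$ gives $\pi u\le\beta-r(T)\le\beta-1<\lfloor\beta\rfloor$. □

Now let $P$ be a packing polytope that contains the unit vectors, and let $\varepsilon\in(0,\frac12]$ be rational. An *$\varepsilon$-frame* for $P$ consists of the following data.

- A list of inequalities $a^jx\le1$, $j\in J$, valid for $P_I$. Each $a^j$ is nonnegative and has a nonempty support $I_j$.
- Rational weights $\kappa_j>0$ with $\sum_{j:\,i\in I_j}\kappa_j\le\varepsilon^2$ for every $i\in[n]$.
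- A down-closed polytope $Q$ with $P_I\subseteq Q\subseteq[0,1]^n$ that satisfies the listed inequalities. It is given as the projection of an explicit linear system.

Put
$$s_j(x):=1-a^jx,\qquad \eta_j:=2^{-\lceil10/\kappa_j\rceil}.$$
A point $x\in Q$ is *safe* if each of its nonzero coordinates is at least $\varepsilon$ and $s_j(x)\ge\eta_j$ for all $j\in J$. The next lemma is the core of the paper.

**Lemma 3.2.** *Suppose that we are given an $\varepsilon$-frame whose safe points all lie in $P_I$, and a rational vector $c>0$ with $\|c\|_1=1$. Then we can find $x\in P_I$ such that*
$$cx\ge\max_{u\in Q}cu-3\varepsilon\qquad\text{and}\qquad\nu(x):=\sum_{i=1}^nc_ix_i(1-x_i)\le\varepsilon .$$
*The running time is polynomial in the input size, $1/\varepsilon$, $1/\min_ic_i$, and $1/\eta$, where $\eta:=\min_j\eta_j$.*

*Proof.* Let $h(s):=s-s\ln s$, with $h(0)=0$. On $[0,1]$, this function increases from 0 to 1, and $h'(s)=\ln(1/s)$ and $h''(s)=-1/s$. Let $w_j:=\kappa_j\,c(I_j)$, so that $\sum_jw_j\le\varepsilon^2$. For $x\in Q$, define
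$$\Phi(x):=cx-\varepsilon\,\nu(x)+\sum_{j\in J}w_j\,h(s_j(x)).$$
The $i$-th partial derivative of $cx-\varepsilon\nu(x)$ lies in $[0,2c_i]$, and decreasing $x$ can only increase the slacks. Hence $0\le\Phi\le2$ on $Q$, and
$$\Phi(x')\ge\Phi(x)-2c(x-x')\qquad\text{for all }x\in Q\text{ and }x'\in[0,x].\tag{1}$$

The algorithm starts at a vertex $x^0$ of $Q$ that maximizes $c$. It repeatedly performs the first applicable step below, and it stops when none applies.

*Step 1.* If $0<x_i<\varepsilon$ for some $i$, set $x_i:=0$.

*Step 2.* If $s_j(x)<\eta_j$ for some $j$, multiply $x_i$ by $1-\eta_j$ for every $i\in I_j$.

*Step 3.* If $\nu(x)>\varepsilon$, move to $x+\theta v$ or $x-\theta v$, as specified in Claims 3 and 4.

Steps 1 and 2 keep $x$ in $Q$, because $Q$ is down-closed.

**Claim 1.** *Step 2 increases $\Phi$ by at least $\eta_j\,c(I_j)$.*

*Proof of Claim.* The slack $s:=s_j(x)$ becomes $s+\eta_j(1-s)$, which lies between $s+\eta_j/2$ and $2\eta_j$. On $(0,2\eta_j]$, we have $h'\ge(10/\kappa_j-1)\ln2\ge6/\kappa_j$. So the $j$-th entropy term grows by at least $3\eta_jc(I_j)$. No other entropy term decreases, and $cx-\varepsilon\nu(x)$ drops by at most $2\eta_jc(I_j)$. ◇

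Whenever Step 3 is performed, $x$ is safe, and therefore $x\in P_I$. Write $s_j$ for $s_j(x)$. The Hessian of $\Phi$ at $x$ is the rational symmetric matrix $H$ given by
$$v^\top Hv=2\varepsilon\sum_ic_iv_i^2-\sum_jw_j\frac{(a^jv)^2}{s_j}.$$
Define
$$K:=\{v:\ x+v\in Q,\ x-v\in Q\},\qquad\rho:=\frac{\varepsilon^4\eta}{n^4},\qquad\theta:=\frac{\rho}{32n^2}.$$

**Claim 2.** *In Step 3, there exists $v\in K$ with $v^\top Hv\ge\rho$.*

*Proof of Claim.* Since $x\in P_I$, there is a random point $Z\in P\cap\mathbb Z^n$ with mean $x$. Let $C$ be its covariance matrix. Then $C_{ii}=x_i(1-x_i)$. The random variable $1-a^jZ$ takes values in $[0,1]$ and has mean $s_j$, so its variance is at most $s_j$. Consequently,
$$\operatorname{tr}(HC)=2\varepsilon\,\nu(x)-\sum_jw_j\frac{\operatorname{Var}(a^jZ)}{s_j}\ \ge\ 2\varepsilon^2-\varepsilon^2=\varepsilon^2.$$
Thus $C$ has a unit eigenvector $u$, with eigenvalue $\lambda\geq 0$, such that $\lambda\,u^\top Hu\ge\varepsilon^2/n$.

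The entries of each $a^j$ are at most 1, because $P_I$ contains the unit vectors. Hence the spectral norm of $H$ is at most $1+\varepsilon^2n/\eta\le n/\eta$, and so $\lambda\ge\varepsilon^2\eta/n^2$.

Let $v:=Cu/\sqrt n=\lambda u/\sqrt n$. The random variables $1\pm u^\top(Z-x)/\sqrt n$ are nonnegative and have mean 1. Therefore
$$x\pm v=\mathbb E\Big[\Big(1\pm\frac{u^\top(Z-x)}{\sqrt n}\Big)Z\Big]\in P_I\subseteq Q .$$
Finally, $v^\top Hv=(\lambda/n)\cdot\lambda\,u^\top Hu\ge\rho$. ◇

The algorithm does not know $Z$, but it can find a direction that is almost as good.

**Claim 3.** *In Step 3, one can compute $v\in K$ with $v^\top Hv\ge4\theta$ in polynomial time.*

*Proof of Claim.* The polytope $K$ is symmetric about the origin. Its vertices have polynomial encoding size, and we can optimize over it by linear programming [15].

We first compute an approximate barycentric spanner, as in [1]. Start with a basis of the linear span of $K$ that consists of vertices of $K$. While some vertex has a coordinate of absolute value greater than 2 in this basis, exchange it for the corresponding basis vector. Each test amounts to at most $n$ linear programs. Each exchange at least doubles the volume spanned by the basis, so there are polynomially many exchanges.

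Let $M$ be the matrix whose columns form the final basis, and let $B:=M^\top HM$. By Claim 2, some $t$ with $\|t\|_2^2\le4n$ satisfies $t^\top Bt\ge\rho$. Hence $\frac{\rho}{8n}I-B$ is not positive semidefinite. Symmetric Gaussian elimination finds a rational $t$ with $t^\top Bt>\frac{\rho}{8n}\|t\|_2^2$. Scale it so that $\|t\|_1=1$, which gives $\|t\|_2^2\ge1/n$. Then $v:=Mt$ lies in $K$, and $v^\top Hv\ge\rho/(8n^2)=4\theta$. ◇

**Claim 4.** *For this $v$, one of the points $x\pm\theta v\in Q$ has potential at least $\Phi(x)+\theta^3$.*

*Proof of Claim.* Since $x\pm v\in Q$, we have $|a^jv|\le s_j\le1$. On the segment between $x-\theta v$ and $x+\theta v$, the $j$-th slack is therefore at least $(1-\theta)s_j$. It follows that
$$\begin{aligned}\Phi(x+\theta v)+\Phi(x-\theta v)-2\Phi(x)&\ge\theta^2\Big(2\varepsilon\sum_ic_iv_i^2-\frac1{1-\theta}\sum_jw_j\frac{(a^jv)^2}{s_j}\Big)\\&\ge\theta^2\Big(v^\top Hv-2\theta\sum_jw_j\Big)\ \ge\ 2\theta^3 .\qquad\Diamond\end{aligned}$$

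By evaluating $\Phi$ to sufficient precision, we select in Step 3 a sign that gains at least $\theta^3/2$. Thus Steps 2 and 3 each gain at least $g:=\min\{\theta^3/2,\ \eta\min_ic_i\}$. To control encoding sizes, we follow each of them by rounding all coordinates down to multiples of $1/\lceil4/g\rceil$. The point stays in $Q$, and by (1) the net gain is at least $g/2$.

A zero coordinate stays zero, since $x_i=0$ forces $v_i=0$ for all $v\in K$. So Step 1 is applied at most once to each coordinate, and by (1) its total loss is at most $2\varepsilon\le 1$. As $0\le\Phi\le2$, Steps 2 and 3 are performed at most $6/g$ times.

The final point $x$ is safe, so it lies in $P_I$, and it satisfies $\nu(x)\le\varepsilon$. Moreover,
$$cx\ge\Phi(x)-\varepsilon^2\ge\Phi(x^0)-2\varepsilon-\varepsilon^2\ge cx^0-\tfrac{\varepsilon}{4}-2\varepsilon-\varepsilon^2\ge cx^0-3\varepsilon.\qquad\square$$

It remains to construct the frames and to round the resulting point.

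**Lemma 3.3.** *Fix $\Delta$, $k$, and a rational $\varepsilon\in(0,\frac12]$. Let $P$ be a packing or covering polytope with at most $\Delta$ nonzero entries per column, and suppose that*

*(i) $P'=P_I$, or*

*(ii) $P^{(k)}=P_I$ and every row has at most $\Delta$ nonzero entries.*

*Given $c\in\mathbb Q^n_+$, one can find in polynomial time $z\in P\cap\mathbb Z^n$ with $|cz-\mathrm{OPT}|\le(4\Delta+6)\varepsilon\|c\|_1$.*

*Proof.* We may assume that $c\ne0$ and, after complementing, that $P$ is a packing polytope. Fix to zero every variable whose unit vector is not in $P$; this loses no integer point. Also fix to zero every variable with $c_i<\varepsilon\|c\|_1/n$; this loses at most $\varepsilon\|c\|_1$. If any variables remain, scale their costs to have sum 1.

Delete the zero rows, scale the others, and count the bounds $x_i\le1$ as rows. Then $P=\{x\ge0:a^jx\le1,\ j\in J_0\}$, and each variable occurs in at most $\Delta+1$ rows.

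**Claim 5.** *In case (i), one can construct in polynomial time an $\varepsilon$-frame whose safe points lie in $P_I$ and whose weights depend only on $\Delta$ and $\varepsilon$.*

*Proof of Claim.* Take $J:=J_0$ and $\kappa_j:=\varepsilon^2/(\Delta+1)$, so that all $\eta_j$ equal one constant $\eta$. Let
$$Q:=\bigcap_{|T|\le1/(\varepsilon\eta)}P[T].$$
This polytope is down-closed and lies between $P_I$ and $P$. Each $P[T]$ is the convex hull of a bounded number of faces of $P$, so $Q$ has an extended formulation of polynomial size [2].

Let $x$ be safe, and put $r:=\eta x$. Then $x+r\in P$, since $(1+\eta)(1-\eta)\le1$. Every light set $T$ has $\varepsilon\eta|T|<1$, so $x\in P[T]$. Lemma 3.1(a) gives $x\in P'=P_I$. ◇

**Claim 6.** *The same holds in case (ii), with weights that depend only on $\Delta$, $k$, and $\varepsilon$.*

*Proof of Claim.* Let $G$ be the graph on the variables in which two variables are adjacent if they share a row. Its degrees are less than $\Delta^2$.

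We define lists $J_0,\dots,J_k$ and constants $D_0,\dots,D_k$ such that each variable occurs in at most $D_\ell$ inequalities of $J_\ell$. The inequalities of $J_\ell$ all receive the weight $\varepsilon^2/((k+1)D_\ell)$, and $\eta_{(\ell)}$ denotes the resulting value of $\eta_j$. Start with $D_0:=\Delta+1$.

For $\ell\ge1$, let $t_\ell:=\lceil2/(\varepsilon\eta_{(\ell-1)})\rceil$. Consider each set $T$ with $|T|\le t_\ell$ that is connected in $G$. The polytope $P_I\cap\mathbb R^T$ is down-closed and full-dimensional in $\mathbb R^T$. Apart from nonnegativity, its facets therefore have the form $ax\le1$ with $a\ge0$. They are valid for $P_I$ and can be found by enumeration. Let $J_\ell$ consist of all these inequalities.

The number of them that contain a given variable is bounded in terms of $\Delta$ and $t_\ell$. Choose such a bound $D_\ell$ with $D_\ell\ge2D_{\ell-1}$, so that $\eta_{(\ell)}\le\eta_{(\ell-1)}/2$. Let $Q$ be defined by $x\ge0$ and all $k+1$ lists. This is an $\varepsilon$-frame.

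Let $x$ be safe, and put $x^\ell:=(1+\eta_{(\ell)})x$. Then $x^\ell$ satisfies the inequalities of $J_\ell$. We show by induction that
$$[0,x^\ell]\subseteq P^{(\ell)}\qquad\text{for }\ell=0,\dots,k.\tag{2}$$
This is clear for $\ell=0$. For $\ell\ge1$, apply Lemma 3.1(b) to $x^\ell$ and $r:=x^{\ell-1}-x^\ell$. On $\operatorname{supp}(x)$, we have $r_i\ge\varepsilon\eta_{(\ell-1)}/2$. So a light set $T$ has at most $t_\ell$ elements, and the restriction of $x^\ell$ to each component of $G[T]$ lies in $P_I$. No row meets two components, so integer solutions on different components can be combined freely. Hence $x^\ell_T\in P_I$, which proves (2). In particular, $x\in P^{(k)}=P_I$. ◇

In either case, let $x$ be the point found by Lemma 3.2, and let $U:=\{i:x_i>\frac12\}$. Then $c(U)\ge cx-2\nu(x)$. Let $Z$ be a random integer point of $P$ with mean $x$.

Consider a row $j$ of $A$. Removing the set $\{i\in U\cap I_j:Z_i=0\}$ from $U$ makes this row satisfied. So some removal of cost at most $\sum_{i\in U\cap I_j}c_i(1-x_i)$ does so. Finding the cheapest such removal is a minimum knapsack problem, which can be approximated within a factor of 2 in polynomial time [7].

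Do this for each row separately, and remove the union of the sets found. The total cost is at most $2\Delta\sum_{i\in U}c_i(1-x_i)\le4\Delta\,\nu(x)$. The incidence vector $z$ of the remaining set lies in $P$ and satisfies
$$cz\ge\max_{u\in Q}cu-(4\Delta+5)\varepsilon.\tag{3}$$
Adding the initial loss proves the lemma. □

Theorem 1.2 is case (i) of Lemma 3.3, after rescaling $\varepsilon$.

*Proof of Theorem 1.1 for type (a).* By Lemma 3.3, it suffices to reach $\|c\|_1\le\Delta^2\,\mathrm{OPT}$ by fixing variables without changing OPT.

In the packing case, fix to zero the variables whose unit vectors are not in $P$. The graph $G$ from Claim 6 can be colored with $\Delta^2$ colors. Each color class is feasible, so $\|c\|_1\le\Delta^2\,\mathrm{OPT}$.

In the covering case, let $m_j$ be the least cost of a 0,1 vector that satisfies row $j$; it can be computed by enumeration. Since each variable occurs in at most $\Delta$ rows, $\sum_jm_j\le\Delta\,\mathrm{OPT}$. Suppose that $c_i>\sum_{j:A_{ji}>0}m_j$. Then no optimal solution uses $i$, because $i$ could be replaced by cheapest solutions of its rows. Fix all such variables to zero. The remaining costs sum to at most $\Delta\sum_jm_j\le\Delta^2\,\mathrm{OPT}$. □

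## 4 Reduction from set packing and set covering

Let $P$ be of type (b). We regard the rows as the vertices $V$ of a hypergraph and the columns as its edges $E$. Zero columns are trivial, so assume that each edge has between 1 and $\Delta$ vertices. Let $\delta(v)$ be the set of edges containing $v$. We will find a face of $P$ that is of type (a) and contains a nearly optimal solution.

For $W\subseteq V$, the *trace* of an edge $e$ is $e\cap W$. For $y\in\mathbb R^E_+$ and $\emptyset\ne\tau\subseteq W$, let $y(\tau,W)$ be the sum of $y_e$ over the edges with trace $\tau$.

For $N\ge1$, let $L_N$ be the set of all $y\in\mathbb R^E_+$ with the following property. For every $W$ with $|W|\le N$, there is a random family $\mathcal T$ of nonempty subsets of $W$ such that

- in the packing case, the members of $\mathcal T$ are pairwise disjoint and $\Pr[\tau\in\mathcal T]\ge y(\tau,W)$ for all $\tau$;
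- in the covering case, the members of $\mathcal T$ cover $W$ and $\Pr[\tau\in\mathcal T]\le y(\tau,W)$ for all $\tau$.

In the packing case, we may assume equality by discarding members at random. The set $L_N$ contains $P_I$, and for fixed $N$ it is the projection of a linear system of polynomial size. Taking $|W|=1$ shows that its points satisfy every row of $P$.

To *realize* a member $\tau\in\mathcal T$ means to pick one edge with trace $\tau$, choosing $e$ with probability $y_e/y(\tau,W)$. Different members are realized independently.

**Lemma 4.1.** *For $0<\varepsilon\le1/(k+1)$, there is $N=N(\Delta,\varepsilon)$ such that the following holds whenever $P$ has low rank and $y\in L_N$. In the packing case, $(1-k\varepsilon)y\in P_I$. In the covering case, $P_I$ contains a point $x\le(1+(k+1)\varepsilon)y$.*

*Proof.* Let $\beta:=\varepsilon/5$ and $R:=\lceil\Delta/\beta\rceil$. In each of the next two claims, we construct vertex sets $W_0\subseteq\dots\subseteq W_R$ whose sizes are bounded in terms of $\Delta$ and $\varepsilon$. We take $N$ to be such a bound.

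Let $E_p$ be the set of edges that meet $W_{p+1}\setminus W_p$. Each edge lies in at most $\Delta$ of these sets. So for every $a\in\mathbb R^E_+$, there is $p<R$ with
$$a\,y_{E_p}\le\beta\,ay.\tag{4}$$

**Claim 7.** *In the packing case, $y(T)\le1/\varepsilon$ implies $(1-\varepsilon)y\in P[T]$.*

*Proof of Claim.* The polytope $P[T]$ is down-closed and contains the unit vectors. So it suffices to consider an inequality $au\le1$ valid for $P[T]$, with $a\in[0,1]^E$, and to show that $(1-\varepsilon)ay\le1$.

Let $W_0:=\emptyset$. Given $W_p$, let $B_p$ consist of $T$ and all edges that meet $W_p$, and put
$$\gamma_p:=\beta\,2^{-|W_p|},\qquad W_{p+1}:=W_p\cup\{v:\ y(B_p\cap\delta(v))\ge\beta\gamma_p/\Delta\}.$$
Since $y(B_p)\le1/\varepsilon+|W_p|$, the size of $W_{p+1}$ is bounded in terms of $|W_p|$, $\Delta$, and $\varepsilon$.

Choose $p$ as in (4), and take traces on $W_p$. Call a nonempty trace $\tau$ *rare* if $y(\tau,W_p)<\gamma_p$. Call an edge *good* if it is not in $E_p$ and its trace is not rare. The edges with rare traces have total $y$-mass at most $\beta$. Hence the good edges contribute at least $(1-\beta)ay-\beta$ to $ay$.

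Draw $\mathcal T$ for $W_p$ and realize its members that are not rare. In addition, pick each edge $e\in T$ with empty trace independently with probability $y_e$. Define a random vector $u$ as follows. If $e$ is not good, or if $e$ meets a picked edge other than itself, set $u_e:=0$. Otherwise set
$$u_e:=\begin{cases}1&\text{if }e\in B_p\text{ is picked},\\0&\text{if }e\in B_p\text{ is not picked},\\y_e&\text{if }e\notin B_p.\end{cases}$$
At a vertex of a picked edge, at most one edge has a positive value. At any other vertex $v$, we have $u(\delta(v))\le y(\delta(v))\le1$. Thus $u\in P$. As $u$ is integral on $B_p\supseteq T$, we have $au\le1$.

Let $e$ be good. If $e\in B_p$, then $e$ is picked with probability $y_e$, and we condition on this event. Another picked edge can meet $e$ only outside $W_p$, and hence only outside $W_{p+1}$. Even under the conditioning, each edge $e'\in B_p\setminus\{e\}$ is picked with probability at most $y_{e'}/\gamma_p$. By the definition of $W_{p+1}$, the probability that another picked edge meets $e$ is at most $\beta$.

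Therefore $\mathbb E[u_e]\ge(1-\beta)y_e$ for every good edge $e$, and
$$1\ge\mathbb E[au]\ge(1-\beta)\big((1-\beta)ay-\beta\big).$$
This gives $(1-\beta)^2ay\le1+\beta$, and so $(1-3\beta)ay\le1$. ◇

**Claim 8.** *In the covering case, $y(T)\le1/\varepsilon$ implies that $P[T]$ contains a point $u\le(1+\varepsilon)y$.*

*Proof of Claim.* By separation from $P[T]+\mathbb R^E_+$, it suffices to find, for each $a\ge0$, a point $u\in P[T]$ with $au\le(1+\varepsilon)ay$.

Let $W_0:=\{v:y(T\cap\delta(v))\ge\beta\}$. Given $W_p$, draw its family $\mathcal T$ and realize all members. This gives a random 0,1 vector $Z^p$ that covers $W_p$. Its mean $y^p$ satisfies $y^p\le y$ and $y^p(E)\le2^{|W_p|}$. Let
$$W_{p+1}:=W_p\cup\{v:\ y^p(\delta(v))\ge\beta\}.$$
Again, the sizes of these sets are bounded.

Choose $p$ as in (4). Define $f$ to be $0$ on $T$, to be $y$ on $E_p\setminus T$, and to be $y-y^p$ elsewhere. Then $f(\delta(v))\ge1-\beta$ for $v\in W_{p+1}\setminus W_p$, and $f(\delta(v))\ge1-2\beta$ for $v\notin W_{p+1}$. Hence
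$$u:=\min\{\mathbf 1,\ Z^p+f/(1-2\beta)\}$$
lies in $P$ and is integral on $T$. Finally,
$$\mathbb E[au]\le ay^p+\frac{a(y-y^p)+\beta\,ay}{1-2\beta}\le\frac{1+\beta}{1-2\beta}\,ay\le(1+\varepsilon)ay.\qquad\Diamond$$

We now apply Lemma 3.1. In the packing case, let $x^\ell:=(1-\ell\varepsilon)y$ and $r:=\varepsilon y$. Then $x^0\in P$, $r\le x^1$, and $x^\ell+r=x^{\ell-1}$. By Claim 7, $x^\ell\in P[T]$ for $1\le\ell\le k$ and every light $T$. Lemma 3.1(a) gives $x^1\in P'$, and induction with Lemma 3.1(b) gives $x^k\in P^{(k)}$. Since $P$ has low rank and $x^k\le x^1$, we get $x^k\in P_I$.

In the covering case, let $F:=\{e:(1+(k+1)\varepsilon)y_e<1\}$, and put
$$x^\ell:=\big(\mathbf 1-(1+\ell\varepsilon)y\big)_F,\qquad r:=\varepsilon y_F .$$
These vectors satisfy the same relations for the packing polytope $\mathbf 1-P$, with Claim 8 in place of Claim 7. Thus $\mathbf 1-x^k\in P_I$, and $\mathbf 1-x^k\le(1+(k+1)\varepsilon)y$. □

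**Lemma 4.2.** *For all $N\ge1$ and $\varepsilon\in(0,\frac12]$, there is an integer $q=q(\Delta,N,\varepsilon)$ with the following property. Given a rational $y\in L_N$, one can find in polynomial time $\hat y\in\frac1q\mathbb Z^E_+$ such that*

- *$c\hat y\ge cy$ and $(1-\varepsilon)\hat y\in L_N$ in the packing case;*
- *$c\hat y\le cy$ and $(1+\varepsilon)\hat y\in L_N$ in the covering case.*

*Proof.* For a nonempty $U\subseteq V$, let $y\langle U\rangle:=\sum_{e\supseteq U}y_e$. Each edge occurs in fewer than $2^\Delta$ of these sums.

We round $qy$ by the method of Beck and Fiala [4]. At each stage, hold fixed the integral coordinates and every sum that still has more than $2^\Delta$ fractional terms. There are fewer such sums than fractional coordinates, so some nonzero direction preserves them. Orient it so that the objective does not get worse, and move until another coordinate becomes integral.

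In the end, each sum has changed by at most $2^\Delta$. Divide the resulting vector by $q$ to obtain $\hat y$. By inclusion–exclusion,
$$y(\tau,W)=\sum_{\tau\subseteq U\subseteq W}(-1)^{|U\setminus\tau|}\,y\langle U\rangle .$$
So $|\hat y(\tau,W)-y(\tau,W)|\le\xi:=2^{N+\Delta}/q$ whenever $|W|\le N$. Fix such a $W$, and let $\mathcal T$ be its random family for $y$.

In the packing case, use $\mathcal T$ with probability $1-\varepsilon$, use each one-member family $\{\tau\}$ with probability $\varepsilon2^{-N}$, and otherwise use the empty family. If $\xi\le\varepsilon2^{-N}$, this is a valid random family for $(1-\varepsilon)\hat y$.

In the covering case, condition $\mathcal T$ on containing no $\tau$ with $y(\tau,W)<\sqrt\xi$. This event has probability at least $1-2^N\sqrt\xi$. Every other $\tau$ satisfies $\hat y(\tau,W)\ge(1-\sqrt\xi)\,y(\tau,W)$. Choose $q$ so large that $(1+\varepsilon)(1-\sqrt\xi)(1-2^N\sqrt\xi)\ge1$. The conditioned family is then valid for $(1+\varepsilon)\hat y$. □

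*Proof of Theorem 1.1 for type (b).* Take a rational $\varepsilon\le1/(k+1)$, and let $N$ be as in Lemma 4.1. Compute an optimal solution $y$ over $L_N$, and let $\hat y$ be given by Lemma 4.2. Fix all variables outside $S:=\operatorname{supp}(\hat y)$ to zero.

In the packing case, $cy\ge\mathrm{OPT}$, and Lemma 4.1 gives $(1-k\varepsilon)(1-\varepsilon)\hat y\in P_I$. So $S$ contains a solution of value at least $(1-(k+1)\varepsilon)\,cy$. Since $\hat y(\delta(v))\le2$, each vertex lies in at most $2q$ edges of $S$.

In the covering case, $cy\le\mathrm{OPT}$. By Lemma 4.1, $S$ contains a cover of cost at most $(1+(k+1)\varepsilon)(1+\varepsilon)\,cy$. Also, $c(S)\le q\cdot cy$. For each vertex that lies in more than $\Delta q/\varepsilon$ edges of $S$, fix the cheapest of these edges to 1. This costs at most
$$\frac{\varepsilon}{\Delta q}\sum_{v\in V}c(S\cap\delta(v))\le\varepsilon\cdot cy .$$
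Then delete the rows that are already satisfied.

In both cases, the remaining polytope has low rank and is of type (a), with a sparsity bound that depends only on $\Delta$ and $\varepsilon$. The algorithm for type (a) now gives a solution whose value is within a factor $1\pm O(k\varepsilon)$ of $cy$. Rescaling $\varepsilon$ completes the proof. □

## 5 Implications

Lee [18] pointed to the hardness of recognizing split rank 1 as an obstacle to using this property in an algorithm. Our algorithm does not need to recognize it.

**Theorem 5.1.** *Fix $\Delta$, $k$, and $\varepsilon>0$. There is a polynomial-time algorithm that, given any $\Delta$-sparse polytope $P$ and any $c\in\mathbb Q^n_+$, does one of the following:*

- *it returns an integer solution whose value is within a factor $1\pm\varepsilon$ of* OPT*;*
- *it reports correctly that $P$ has split rank greater than 1 and Chvátal rank greater than $k$.*

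*Proof.* Run the algorithm of Theorem 1.1. Report failure if the search in Claim 3 finds no direction, if (3) is violated, or, for type (b), if the final value is not within the required factor of $cy$. None of these events occurs when $P$ has low rank.

The progress bounds in Claims 1 and 4 do not use the rank. Neither do the inclusions $P_I\subseteq Q$ and $P_I\subseteq L_N$, the bound $\|c\|_1\le\Delta^2\,\mathrm{OPT}$, or the feasibility of the rounded point. So the running time is always polynomial, and any solution that is returned has the stated quality. □

For Chvátal closures, the equality $P^{(k)}=P_I$ may also be weakened to a small integrality gap.

**Theorem 5.2.** *For all $\Delta\ge2$, $k\ge0$, and $\varepsilon>0$, there is $\eta>0$ with the following property. Let $P$ be a packing polytope of type (a) with $P^{(k)}\subseteq(1+\eta)P_I$, and let $c\in\mathbb Q^n_+$. Then an integer solution of value at least $(1-\varepsilon)\mathrm{OPT}$ can be found in polynomial time.*

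*Proof.* Use the frame of Claim 6 with the accuracy required for Theorem 1.1, and let $\eta:=\eta_{(k)}$. The hypothesis is preserved by fixing variables to zero. The proof of (2) does not use the rank, so every safe point $x$ satisfies $(1+\eta)x\in P^{(k)}$. Hence $x\in P_I$, and the rest of the argument is unchanged. □

The case $k=0$ involves no cutting planes. It says that a packing relaxation of type (a) can be rounded almost optimally whenever its integrality gap is sufficiently close to 1 for all nonnegative objectives.

Three questions remain. The first is whether sparse programs of split rank 1 can be solved exactly in polynomial time, as matching can. Our running time grows far too quickly with $1/\varepsilon$ to give this. The second is whether the bound on the columns can be removed. We use it to keep the weights $\kappa_j$, and hence the slacks $\eta_j$, bounded away from zero. The third is whether Theorem 1.1 extends to split rank 2. Repeating the proof of Claim 5 would require an exact description of the polytopes $P'[T]$, which we do not have.

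## References

[1] B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing, *Journal of Computer and System Sciences 74* (2008) 97–114.

[2] E. Balas, Disjunctive programming: Properties of the convex hull of feasible points, *Discrete Applied Mathematics 89* (1998) 3–44.

[3] N. Bansal, Constructive algorithms for discrepancy minimization, *Proceedings of FOCS* (2010) 3–10.

[4] J. Beck and T. Fiala, "Integer-making" theorems, *Discrete Applied Mathematics 3* (1981) 1–8.

[5] D. Bienstock and M. Zuckerberg, Approximate fixed-rank closures of covering problems, *Mathematical Programming 105* (2006) 9–27.

[6] M. Bodur, A. Del Pia, S.S. Dey and M. Molinaro, Lower bounds on the lattice-free rank for packing and covering integer programs, *SIAM Journal on Optimization 29* (2019) 55–76.

[7] R.D. Carr, L.K. Fleischer, V.J. Leung and C.A. Phillips, Strengthening integrality gaps for capacitated network design and covering problems, *Proceedings of SODA* (2000) 106–115.

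[8] V. Chvátal, Edmonds polytopes and a hierarchy of combinatorial problems, *Discrete Mathematics 4* (1973) 305–337.

[9] W.J. Cook, R. Kannan and A. Schrijver, Chvátal closures for mixed integer programming problems, *Mathematical Programming 47* (1990) 155–174.

[10] G. Cornuéjols, D. Lee and Y. Li, On the rational polytopes with Chvátal rank 1, *Mathematical Programming 179* (2020) 21–46.

[11] A. Del Pia, 0/1 integer programming over polytopes of Chvátal rank one is as hard as lattice problems, arXiv:2610.10911 (2026).

[12] J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices, *Journal of Research of the National Bureau of Standards 69B* (1965) 125–130.

[13] F. Eisenbrand, S. Fiorini, L. Rohwedder and J. Wei, Polyhedral extended formulations that approximate the Gomory closure for packing problems, arXiv:2607.09222 (2026).

[14] S. Fiorini, T. Huynh and S. Weltge, Strengthening convex relaxations of 0/1-sets using Boolean formulas, *Mathematical Programming 190* (2021) 467–482.

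[15] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin (1988).

[16] J. Kahn and P.M. Kayll, Fractional v. integral covers in hypergraphs of bounded edge size, *Journal of Combinatorial Theory, Series A 78* (1997) 199–235.

[17] V. Kann, Maximum bounded 3-dimensional matching is MAX SNP-complete, *Information Processing Letters 37* (1991) 27–35.

[18] D. Lee, On the NP-hardness of deciding emptiness of the split closure of a rational polytope in the 0,1 hypercube, *Discrete Optimization 32* (2019) 11–18.

[19] L. Lovász and A. Schrijver, Cones of matrices and set-functions and 0–1 optimization, *SIAM Journal on Optimization 1* (1991) 166–190.

[20] M. Mastrolilli, High degree sum of squares proofs, Bienstock–Zuckerberg hierarchy, and Chvátal–Gomory cuts, *SIAM Journal on Optimization 30* (2020) 798–822.

[21] C.H. Papadimitriou and M. Yannakakis, Optimization, approximation, and complexity classes, *Journal of Computer and System Sciences 43* (1991) 425–440.

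[22] L. Pesenti and A. Vladu, Discrepancy minimization via regularization, *Proceedings of SODA* (2023) 1734–1758.

[23] T. Rothvoss, The matching polytope has exponential extension complexity, *Journal of the ACM 64* (2017), Article 41.
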